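# Semi-Infinite Optimization: Triangulation and Smoothed Complexity of the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the feasible set $M[H,G]=\{x\in[0,1]^n \mid H(x)=0,\ G(x,y)\ge0,\ y\in Y\}$, where $n\ge3$, $H$ has $m$ components, $Y$ is compact, and the data have Lipschitz continuous $x$-gradients. We give an adaptive procedure which stops exactly when the extended Mangasarian–Fromovitz constraint qualification holds for all subsystems on all faces of the cube. It then returns a simplicial complex ambient isotopic to $M[H,G]$. Let $\Lambda$ bound the gradients and their Lipschitz constants, and perturb $G$ and each equation by an affine function of $x$ whose coefficients are independent, bounded by $\Lambda$, and have densities at most $1/\sigma$. Then the expected number of simplices is at most $n^{O(n)}(m+1)^{2n+1}(\Lambda/\sigma)^{n-1}$, whatever the index set. For $m=0$ and large $\Lambda/\sigma$, this is optimal up to the factor $n^{O(n)}$. For polynomial data perturbed in this way, the expected number of real arithmetic operations is polynomial in $\Lambda/\sigma$ for fixed $n$, and single exponential in the number of variables. The known worst-case bounds for triangulation are doubly exponential.

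**Key Words.** Semi-infinite optimization, topological stability, triangulation, smoothed complexity, semialgebraic sets.

## 1. Introduction

Let $X=[0,1]^n$, $n\ge 3$. We consider problems with finitely many variables and possibly infinitely many inequality constraints,

$$\text{(SIP)}\quad \text{minimize } f \text{ on } M[H,G], \tag{1a}$$

$$M[H,G]=\{x\in X\mid H(x)=0,\ G(x,y)\ge0 \text{ for all } y\in Y\}, \tag{1b}$$

where $H=(h_1,\dots,h_m)$ and $Y\subset\mathbb R^r$ is nonempty and compact. Only the feasible set will concern us. Its inequality constraints are summarized by the marginal function

$$\phi(x)=\min_{y\in Y}G(x,y). \tag{2}$$

Jongen, Twilt, and Weber (Ref. 1), extending Ref. 2, proved that a compact feasible set keeps its homeomorphism type under small perturbations if and only if the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds. They also showed that EMFCQ is generic. So a typical problem has a robust topological type. How complicated is this type, and how can it be found?

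The existing theory does not answer these questions. A local reduction to finitely many smooth constraints may fail in a stable way (Ref. 1, Example 2.2). Mollification yields a homeomorphic set with one smooth inequality (Ref. 3), but no bound on its complexity.

The questions are difficult even for finitely many polynomial constraints. Triangulation by cylindrical decomposition is doubly exponential in the number of variables (Ref. 4), and this remains the state of the art (see the introduction of Ref. 5). Single exponential worst-case algorithms give the homotopy type only up to a fixed dimension (Ref. 6). Bürgisser, Cucker, Lairez, and Tonelli-Cueto (Refs. 7 and 8) compute all homology groups in single exponential time outside a small set of Gaussian inputs. Their sets are defined without quantifiers, the homeomorphism type is not obtained, and the bound is not one on the expected time.

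Closest to our method are the adaptive grids of finite expected size for random hypersurfaces and algebraic sets in Refs. 9 and 10, and the isotopic piecewise linear approximations on uniform meshes in Ref. 11. The isotopy guarantee for the algorithm analyzed in Ref. 9 is confined to $n\le3$.

We answer both questions in the sense of smoothed analysis (Ref. 12): the data are arbitrary, and only their constant and linear terms in $x$ are randomly perturbed. We construct a triangulation of the perturbed feasible set whose expected size does not depend on $Y$ at all. For $m=0$, the bound is attained, up to a factor $n^{O(n)}$, by a single smooth inequality. In this sense, infinitely many constraints produce no more topology than one. For polynomial data, the expected running time is single exponential. We know of no earlier bound of this kind for triangulating polynomial systems in arbitrary dimension, even when $Y$ is finite.

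The construction rests on two observations. First, one should interpolate each function $G(\cdot,y)$, and not $\phi$. The resulting feasible set is convex within each simplex, and its topology is determined by which cells it meets; the argument is that for derived neighborhoods (Ref. 13). Second, the graph of the nearly active gradients is $n$-dimensional at every scale, regardless of $Y$. This is a quantitative form of Minty's parametrization of monotone operators (Ref. 14).

Our time bounds refer to the real number model and to subsets of a cube. Unlike Refs. 7 and 8, we treat neither unbounded sets nor round-off. The worst-case problem remains open.

Section 2 describes the procedure and states the theorems. The lemmas and proofs are in Section 3.

## 2. Definitions and Main Results

Throughout, $G$ and $D_xG$ are continuous on $X\times Y$. The gradients $Dh_i$ and $D_xG(\cdot,y)$, $y\in Y$, are Lipschitz continuous on $X$ with a common constant $\Lambda>0$. No regularity of $Y$ is required. The norm $|\cdot|$ is Euclidean, and the constants in $O(\cdot)$ are absolute unless stated otherwise. Put

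$$g=(g_0,g_1,\dots,g_m)=(\phi,h_1,\dots,h_m).$$

For $t\ge0$, the nearly active indices and their gradients are

$$Y_t(x)=\{y\in Y\mid G(x,y)\le\phi(x)+t\},\qquad P_t(x)=\operatorname{conv}\{D_xG(x,y)\mid y\in Y_t(x)\}. \tag{3}$$

For a face $F$ of $X$, possibly $X$ itself, let $T_F$ be the parallel coordinate subspace and $\pi_F$ the orthogonal projection onto it. We fix

$$a=2n\Lambda,\qquad b=28n^3\Lambda. \tag{4}$$

**Definition 2.1.** Let $\delta\ge0$. A point $x\in X$ is called $\delta$-singular if there are a face $F\ni x$, a nonempty set $J\subset\{0,\dots,m\}$ with $|J|\le n+1$, numbers $\lambda_i$ with $\max_{i\in J}|\lambda_i|=1$, and vectors $p_i$, $i\in J$, such that:

(S1) $|g_i(x)|\le a\delta^2$ for all $i\in J$;

(S2) $p_i=Dh_i(x)$ for $i\ne0$; if $0\in J$, then $\lambda_0\ge0$ and $p_0\in P_{a\delta^2}(x)$;

(S3) $\big|\pi_F\sum_{i\in J}\lambda_ip_i\big|\le b\delta$.

The pair $(H,G)$ is called regular if it has no $0$-singular point.

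By separation, regularity means the following at each point $x$ in the relative interior of a face $F$. The gradients of those $h_i$ which vanish at $x$ are linearly independent on $T_F$. Moreover, if $\phi(x)=0$, some $\xi\in T_F$ in their common kernel satisfies $D_xG(x,y)\xi>0$ for all active $y$.

Thus regularity is EMFCQ for all subsystems on all faces. If $m=0$ and the feasible set avoids $\partial X$, it is exactly EMFCQ, the stability criterion of Ref. 1.

**Definition 2.2.** For a dyadic cube $Q\subset X$ of side $\delta$, let $Q^*$ be the set of points of $X$ within distance $\delta$ of $Q$ in the maximum norm. The cube is called critical if $Q^*$ contains a $\delta$-singular point. The total number of critical cubes is denoted by $N$.

The procedure has four steps. Cubes, faces, and cells are closed sets.

*Step 1.* Starting from $X$, split every critical cube into $2^n$ equal cubes. The noncritical cubes which arise are called leaves.

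*Step 2.* For $x\in X$, take a smallest leaf containing $x$, and the face of this leaf which has $x$ in its relative interior. These faces are called blocks. The centers of the chains of blocks span a triangulation $\mathcal T$ of $X$ (Lemma 3.1). For a function $u$, let $\hat u$ be affine on each simplex of $\mathcal T$ and equal to $u$ at the vertices. This defines $\hat h_i$ and $\hat G(\cdot,y)$.

*Step 3.* Cut the simplices of $\mathcal T$ along the zero sets of $\hat h_1,\dots,\hat h_m$, obtaining a polytopal complex $\mathcal P$. Call a cell of $\mathcal P$ feasible if it contains a point $x$ with $\hat G(x,y)\ge0$ for all $y\in Y$.

*Step 4.* Let $\chi$ be affine on the simplices of the barycentric subdivision of $\mathcal P$, with value $1$ at the barycenters of feasible cells and $-1$ at the other barycenters. Cut along $\chi=0$ and subdivide barycentrically again. Call the resulting triangulation $\mathcal K$, and label each open simplex with the sign vector of $(\chi,\hat h_1,\dots,\hat h_m)$.

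The index set enters only through the tests in Steps 1 and 3. The latter is the feasibility problem of a linear semi-infinite system.

**Theorem 2.1. Triangulation Theorem.** The procedure stops if and only if $(H,G)$ is regular. In that case, there is a homeomorphism $\Theta$ of $X$ such that, for every $x$, the sign vector of $g(x)$ is the label of the open simplex of $\mathcal K$ containing $\Theta(x)$. It is isotopic to the identity through homeomorphisms preserving every face of $X$. In particular, $\Theta$ maps $M[H,G]$ onto a subcomplex of $\mathcal K$. The number of simplices satisfies

$$|\mathcal K|\le n^{O(n)}(m+1)^n(1+N). \tag{5}$$

No bound on $N$ holds for all regular pairs with given $\Lambda$, since a rapidly oscillating function of small amplitude can produce any number of components. We therefore perturb the data.

**Definition 2.3.** Let $(H^0,G^0)$ satisfy the standing assumptions and, in addition, $|Dh_i^0|\le\Lambda$ and $|D_xG^0|\le\Lambda$. A $\sigma$-perturbation of this pair is given by

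$$h_i(x)=h_i^0(x)-c_i-v_i\cdot x,\qquad G(x,y)=G^0(x,y)-c_0-v_0\cdot x, \tag{6}$$

where the $(m+1)(n+1)$ coordinates of the $c_i$ and $v_i$ are independent random variables with values in $[-\Lambda,\Lambda]$ and densities at most $1/\sigma$. We write $\kappa=2\Lambda/\sigma$, so that $\kappa\ge1$.

**Theorem 2.2. Complexity Theorem.** A $\sigma$-perturbation is almost surely regular, and

$$\mathbb E\,N\le n^{O(n)}(m+1)^{n+1}\kappa^{n-1},\qquad \mathbb E\,|\mathcal K|\le n^{O(n)}(m+1)^{2n+1}\kappa^{n-1}. \tag{7}$$

The second bound also holds for the expected sum of the Betti numbers of $M[H,G]$.

**Theorem 2.3. Optimality Theorem.** Let $m=0$, let $Y$ be a single point, and let $\Lambda,\sigma$ satisfy $\kappa\ge20n^3$. Then some smooth $G^0$ has a $\sigma$-perturbation for which the expected number of connected components of the feasible set is at least $n^{-O(n)}\kappa^{n-1}$.

Hence no method of triangulation can improve the power of $\kappa$ in (7) for $m=0$.

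**Theorem 2.4. Running Time Theorem.** Let $H^0$ and $G^0$ be polynomial of degree at most $d$, and let $Y$ be defined by $s$ polynomial equations and inequalities of degree at most $d$. Given $\Lambda$ and the coefficients of a $\sigma$-perturbation, the labeled complex $\mathcal K$ can be computed with an expected number of real arithmetic operations and comparisons at most

$$T=\kappa^{n-1}\big((m+1)(s+1)nd\big)^{O(n(r+1)^2)}. \tag{8}$$

For $0<\varepsilon<1$, all integral homology groups of $M[H,G]$ are obtained within $(T/\varepsilon)^{O(1)}$ operations with probability at least $1-\varepsilon$.

**Remark 2.1.** Take $Y$ to be a point. Since $\mathcal K$ respects all sign conditions, Theorem 2.4 triangulates every subset of $X$ defined by a Boolean combination of equations and inequalities in the $m+1$ perturbed polynomials. The expected cost is $\kappa^{n-1}((m+1)nd)^{O(n)}$.

**Remark 2.2.** An average-case bound follows as well. Let $Y\subset[-1,1]^r$, and let all coefficients of $H$ and $G$ be independent and uniform on $[-1,1]$. Condition on all coefficients except those of $1,x_1,\dots,x_n$. Theorem 2.4 applies with $\sigma=2$ and $\Lambda=nd^2(d+1)^{n+r}$. The expected cost is therefore $((m+1)(s+1)nd)^{O(n^2(r+1)^2)}$.

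The next example shows why Step 3 tests cells instead of sampling $\phi$.

**Example 2.1.** Let $z$ be the center of $X$, let $Y=\{-1,1\}$, and put

$$G(x,y)=c-y(x_1-z_1)-\sum_{i\ge2}(x_i-z_i)^2 .$$

Fix $n$. For small $c>0$, the feasible set is a lens of thickness $2c$ and radius $\sqrt c$. Covering it by cubes of side comparable to its thickness takes on the order of $c^{-(n-1)/2}$ cubes, which is not integrable in $c$. On the other hand, for small $\delta$, a $\delta$-singular point lies within $O(\delta)$ of $z$ and exists only if $c=O(\delta^2)$. Hence $N=O(\log(1/c))$.

## 3. Lemmas and Proofs of the Theorems

In the first four lemmas, we suppose that Step 1 has stopped. The mesh is a version of the balanced quadtree meshes of Ref. 15.

**Lemma 3.1.**

(i) The sides of two intersecting leaves differ by a factor of at most two.

(ii) The complex $\mathcal T$ is a triangulation of $X$, with at most $n^{O(n)}$ simplices in each leaf.

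(iii) Let $S$ be an $n$-simplex of $\mathcal T$ in a leaf of side $\delta$, and let $x\in S$. If $Du$ is $\Lambda$-Lipschitz, then

$$|\hat u(x)-u(x)|\le\tfrac12n\Lambda\delta^2,\qquad |D(\hat u_{|S})-Du(x)|\le6n^2\Lambda\delta. \tag{9}$$

**Proof.** (i) Suppose that a leaf $Q$ of side $\delta$ meets a leaf of side at most $\delta/4$. The parent $R$ of the latter is critical and has side $\delta'\le\delta/2$, so $R^*\subset Q^*$. A $\delta'$-singular point is also $\delta$-singular. Thus $Q$ is critical, a contradiction.

(ii) Let $B$ be the block of $x$, coming from a leaf of side $\delta$, and let $x'$ be in the relative interior of $B$. Every dyadic cube of side $\delta$ containing $x'$ contains $B$, and hence $x$. Such a cube has not been split, since otherwise $x$ would lie in a smaller leaf. So $B$ is also the block of $x'$, and the relative interiors of the blocks partition $X$.

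The block of a relative boundary point of $B$ is a face of a dyadic grid of mesh at most $\delta$. It therefore lies in the relative boundary of $B$. Coning from the centers, by induction on the dimension, gives the triangulation.

An $n$-simplex corresponds to a chain $B_0\subset\dots\subset B_n$ with $\dim B_k=k$, where $B_n$ is a leaf, say of side $\delta$. By (i), the sides of $B_1,\dots,B_n$ lie in $\{\delta/2,\delta\}$, and they are nondecreasing. So $B_{k-1}$ is a facet of $B_k$, except for at most one index $k$, where it is one of the $2^{k-1}$ dyadic parts of a facet. This gives the count.

(iii) Put $\epsilon=n\Lambda\delta^2/2$. Let $e$ be the difference between $\hat u_{|S}$ and the first-order Taylor polynomial of $u$ at $x$. Then $|e|\le\epsilon$ at the centers $z_k$ of the $B_k$, and hence on $S$. This proves the first estimate.

Number the coordinates so that $B_k$ is parallel to the first $k$ axes, and put $w=De$. We have $|w\cdot(z_k-z_{k-1})|\le2\epsilon$. For a nonexceptional $k$, the vector $z_k-z_{k-1}$ is parallel to the $k$th axis and has length at least $\delta/4$. Hence $|w_k|\le8\epsilon/\delta$. For the exceptional $k$, its $k$th coordinate is $\pm\delta/2$, the earlier ones are $\pm\delta/4$, and the later ones vanish. Hence $|w_k|\le4n\epsilon/\delta$. Altogether, $|w|\le12n\epsilon/\delta$. □

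Put

$$\psi(x)=\min_{y\in Y}\hat G(x,y).$$

This function is continuous, and it is concave on each simplex of $\mathcal T$. Choose $\eta>0$ so small that $\psi+\eta<0$ on every infeasible cell and $\eta\le n\Lambda\delta^2/2$ for the side $\delta$ of every leaf. Define

$$\hat g=(\hat g_0,\dots,\hat g_m)=(\psi+\eta,\hat h_1,\dots,\hat h_m). \tag{10}$$

Here $\hat g_0$ is not the interpolant of $\phi$.

The stability theorem of Ref. 1 does not compare $g$ with $\hat g$: the interpolants are not differentiable, and we need an explicit threshold. The next two lemmas take its place.

**Lemma 3.2.** Let $\bar x$ lie in the relative interior of the face $F$. There are a convex relatively open neighborhood $\mathcal U$ of $\bar x$ in $X$, meeting only faces which contain $F$, a set $J\subset\{0,\dots,m\}$, and linearly independent vectors $e_i\in T_F$, $i\in J$, with the following properties:

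(i) for $i\notin J$, the functions $g_i$ and $\hat g_i$ have the same constant nonzero sign on $\mathcal U$;

(ii) if $x,x'\in\mathcal U$, $x'-x=\sum_{l\in J}t_le_l$, and $|t_i|=\|t\|_\infty$, then

$$\operatorname{sgn}(t_i)\,\big(u(x')-u(x)\big)\ge\tfrac12\|t\|_\infty,\qquad\text{for } u=g_i \text{ and } u=\hat g_i. \tag{11}$$

**Proof.** Let $\delta$ be the side of a largest leaf containing $\bar x$. Put $\epsilon=n\Lambda\delta^2/2$, so that $a\delta^2=4\epsilon$, and let

$$J=\{i\mid |g_i(\bar x)|\le4\epsilon\}.$$

By (9), $|\hat g_i(\bar x)-g_i(\bar x)|\le2\epsilon$ for all $i$. This gives (i) for small $\mathcal U$.

The point $\bar x$ is not $\delta$-singular. In particular, $|J|\le n$, since any $n+1$ vectors in $T_F$ are linearly dependent. Put $I=J\setminus\{0\}$, $P=P_{4\epsilon}(\bar x)$, and $\beta=b\delta$. We treat the case $0\in J$; otherwise, omit everything that concerns the index $0$.

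Let $C$ be the closed convex set of those $w\in\mathbb R^J$ for which some $\xi\in T_F$ with $|\xi|\le1/\beta$ satisfies

$$Dh_i(\bar x)\xi=w_i,\quad i\in I,\qquad p\,\xi\ge w_0,\quad p\in P.$$

The support function of $C$ is infinite at $\lambda$ if $\lambda_0<0$. If $\lambda_0\ge0$, the minimax theorem shows that it equals

$$\frac1\beta\min_{p\in P}\Big|\pi_F\Big(\lambda_0p+\sum_{i\in I}\lambda_iDh_i(\bar x)\Big)\Big|.$$

This is at least $\|\lambda\|_\infty$, because (S3) fails. Hence $C$ contains the unit ball of the $\ell_1$-norm.

Let $\xi_0$ correspond to the $0$th unit vector, and let $\xi_i^\pm$ correspond to plus and minus the $i$th unit vector, $i\in I$. Put

$$e_i=\tfrac12(\xi_i^+-\xi_i^-),\quad i\in I,\qquad e_0=\xi_0+\tfrac12\sum_{i\in I}(\xi_i^++\xi_i^-).$$

For $i\in I$ and $l\in J$, the number $Dh_i(\bar x)e_l$ is $1$ if $l=i$ and $0$ otherwise. Since $p\,\xi_i^\pm\ge0$, we also have

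$$p\,e_0\ge1+\sum_{i\in I}|p\,e_i|,\qquad p\in P.$$

Let $\zeta=\sum t_le_l$ and $|t_i|=\|t\|_\infty$. With $p_i=Dh_i(\bar x)$ for $i\ne0$, and with any $p_0\in P$, it follows that

$$\operatorname{sgn}(t_i)\,p_i\,\zeta\ge\|t\|_\infty,\qquad |\zeta|\le2n\|t\|_\infty/\beta. \tag{12}$$

In particular, the $e_l$ are linearly independent. By the choice of $b$, the first inequality in (12) persists, with right-hand side $\|t\|_\infty/2$, when $p_i$ is changed by at most $7n^2\Lambda\delta$.

Choose $\mathcal U$ so small that it meets only simplices containing $\bar x$. By (9), after a further shrinking, the gradients of $h_i$, $\hat h_i$, $G(\cdot,y)$, and $\hat G(\cdot,y)$ on $\mathcal U$ are within $7n^2\Lambda\delta$ of $Dh_i(\bar x)$ or $D_xG(\bar x,y)$, respectively. Integration along the segment from $x$ to $x'$ proves (11) for $i\in I$. For $i=0$, it proves (11) for each of the functions $G(\cdot,y)$ and $\hat G(\cdot,y)$ with $y\in Y_{4\epsilon}(\bar x)$.

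For $y\notin Y_{4\epsilon}(\bar x)$, we have $G(\bar x,y)>\phi(\bar x)+4\epsilon$ and $\hat G(\bar x,y)>\psi(\bar x)+2\epsilon$. By uniform continuity, the minima defining $\phi$ and $\psi$ on a small $\mathcal U$ can therefore be taken over $Y_{4\epsilon}(\bar x)$. Inequality (11) is preserved under taking minima. □

Call a homeomorphism of $X$ admissible if it is isotopic to the identity through homeomorphisms which preserve every face.

**Lemma 3.3.** There is an admissible $\Theta_1$ with $\operatorname{sgn}\hat g(\Theta_1(x))=\operatorname{sgn}g(x)$ for all $x\in X$.

**Proof.** Cover $X$ by neighborhoods $\mathcal U_1,\dots,\mathcal U_q$ from Lemma 3.2. Take a Lipschitz partition of unity $\rho_1,\dots,\rho_q$, where $\rho_k$ has compact support in $\mathcal U_k$. For $\tau:X\to[0,1]$, put

$$g^\tau=(1-\tau)g+\tau\hat g .$$

The difference $g^\tau(x')-g^\tau(x)$ is a convex combination of the corresponding differences for $g$ and $\hat g$, plus the term $(\tau(x')-\tau(x))(\hat g-g)(x)$. So, if the Lipschitz constant of $\tau$ is small, (11) holds for $g_i^\tau$ on every $\mathcal U_k$, with $1/4$ in place of $1/2$.

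Let $K$ be a large integer. Pass from $\tau=0$ to $\tau=1$ by adding $\rho_1/K,\dots,\rho_q/K$ in turn, and repeating this $K$ times. All intermediate functions have Lipschitz constants at most a fixed multiple of $1/K$. It suffices to treat one step, from $\tau$ to $\tau'=\tau+\rho_k/K$.

Let $J$ and $e_i$ belong to $\mathcal U_k$. If $J$ is empty, no sign changes, and we take the identity. Otherwise, since $e_i\in T_F$, there is an $R>0$, independent of $K$, such that $\mathcal U_k$ contains

$$\Big\{x+\sum t_le_l\ \Big|\ \|t\|_\infty\le R\Big\},\qquad x\in\operatorname{supp}\rho_k .$$

At a point $x'$ of the facet $t_i=\pm R$, we have

$$\pm\big(g_i^{\tau'}(x')-g_i^\tau(x)\big)\ge R/4-\max_X|\hat g-g|/K>0 .$$

The Poincaré–Miranda theorem gives a point $x'=\theta(x)$ in this parallelotope with

$$g_i^{\tau'}(x')=g_i^\tau(x),\qquad i\in J. \tag{13}$$

By (11), it is the only solution of (13) in $\mathcal U_k\cap(x+\operatorname{span}\{e_l\})$. Uniqueness and compactness imply that $\theta$ is continuous on $\operatorname{supp}\rho_k$. Uniqueness also gives $\theta(x)=x$ where $\rho_k(x)=0$, so $\theta$ extends by the identity to $X$.

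Exchanging $\tau$ and $\tau'$ gives the inverse of $\theta$. Points move parallel to $F$ within $\mathcal U_k$, so all faces are preserved. The signs with $i\in J$ are preserved by (13), and the others by Lemma 3.2(i). Replacing $\rho_k$ by its multiples with factors in $[0,1]$ gives the isotopy. □

**Lemma 3.4.** There is an admissible $\Theta_2$ such that $(\chi,\hat h_1,\dots,\hat h_m)$ has at $\Theta_2(x)$ the same signs as $\hat g$ has at $x$.

**Proof.** In the relative interior of each cell $C$ of $\mathcal P$, choose a point $z_C$. If $C$ is feasible, choose it with $\hat g_0(z_C)>0$; this is possible because $\eta>0$. These points define a derived subdivision of $\mathcal P$. Let $\chi'$ be the analogue of $\chi$ for this subdivision.

Every face of an infeasible cell is infeasible. Hence a chain of cells consists of an infeasible initial part and a feasible final part. Its simplex is the join of the corresponding faces $S^-$ and $S^+$. On $S^-$, which lies in an infeasible cell, we have $\hat g_0<0$. On $S^+$, we have $\hat g_0>0$ by concavity.

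Suppose that both faces are nonempty. On a segment from $x^-\in S^-$ to $x^+\in S^+$, the concave function $\hat g_0$ has exactly one zero, and it changes sign there. This zero depends continuously on $(x^-,x^+)$. Map the segment onto itself, linearly on each side of the zero, so that the zero goes to the midpoint.

These maps, together with the identity on the remaining simplices, form a homeomorphism of $X$. It preserves each open simplex and carries the sign of $\hat g_0$ to the sign of $\chi'$. Compose it with the simplicial map which sends each $z_C$ to the barycenter of $C$.

Both maps preserve the open cells of $\mathcal P$, and hence the signs of the $\hat h_i$ and the faces of $X$. Isotopies are obtained by moving the images of the zeros, and of the points $z_C$, linearly. □

**Proof of Theorem 2.1.** If there is a $0$-singular point, every dyadic cube containing it is critical, and Step 1 does not stop.

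Conversely, suppose that Step 1 does not stop. Then there are $\delta_\nu$-singular points with $\delta_\nu\to0$. Along a subsequence, $F$ and $J$ are constant, and the points, the $\lambda_i$, and the $p_i$ converge. If $0\in J$, Carathéodory's theorem and the compactness of $Y$ show that the limit of $p_0$ lies in $P_0$ at the limit point. So the limit point is $0$-singular.

In the regular case, put $\Theta=\Theta_2\circ\Theta_1$. The image of $M[H,G]$ is the subcomplex on which $\hat H=0$ and $\chi\ge0$.

It remains to count. There are at most $1+2^nN$ leaves, each with $n^{O(n)}$ simplices of $\mathcal T$. Consider a complete flag $C_0\subset\dots\subset C_n$ of cells of $\mathcal P$ in one such simplex. For each $k\ge1$, choose a barycentric coordinate or a function $\hat h_i$ which vanishes on $C_{k-1}$ but not on $C_k$, and record its sign on the relative interior of $C_k$. These data determine the flag. So there are at most $(2(m+n+1))^n$ flags per simplex. The last cut and subdivision in Step 4 contribute another factor $n^{O(n)}$. This proves (5). □

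We turn to the probabilistic estimate. For $p\in P_t(x)$ and $x'\in X$, Taylor's inequality, averaged over $y\in Y_t(x)$, gives

$$\phi(x')\le\phi(x)+t+p\,(x'-x)+\tfrac12\Lambda|x'-x|^2. \tag{14}$$

The next lemma is the reason why $Y$ does not appear in (7).

**Lemma 3.5.** Let $F$ be a face of dimension $k$, and let $0<\delta\le1$. For the unperturbed function $G^0$, consider

$$\Gamma=\{(x,\pi_Fp)\mid x\in F,\ p\in P_{a\delta^2}(x)\}.$$

Then $\Gamma$ is a union of at most $(5\sqrt n/\delta)^k$ pieces such that any two points $(x,q)$, $(x',q')$ of one piece satisfy

$$|x'-x|\le3\sqrt n\,\delta,\qquad |q'-q|\le7\sqrt n\,\Lambda\delta. \tag{15}$$

**Proof.** To $(x,q)\in\Gamma$, assign the point $z=2\Lambda\pi_Fx-q\in[-\Lambda,3\Lambda]^k$. Adding (14) for two points of $\Gamma$, in both orders, yields

$$(q'-q)\cdot(x'-x)\le2a\delta^2+\Lambda|x'-x|^2 .$$

Consequently,

$$(z'-z)\cdot(x'-x)\ge\Lambda|x'-x|^2-4n\Lambda\delta^2 .$$

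If $|z'-z|\le\Lambda\delta$, this implies $|x'-x|\le(1+2\sqrt n)\delta$, and (15) follows. Now divide $[-\Lambda,3\Lambda]^k$ into $\lceil4\sqrt n/\delta\rceil^k$ equal cubes. Each has diameter at most $\Lambda\delta$, and their preimages are the required pieces. □

**Lemma 3.6.** Let $v\in\mathbb R^k$ have independent coordinates with densities at most $1/\sigma$. Let $A$ be an affine subspace of dimension at most $j<k$. Then

$$\operatorname{Prob}\{\operatorname{dist}(v,A)\le t\}\le\big(2(j+1)t/\sigma\big)^{k-j}.$$

**Proof.** We may assume that $\dim A=j$. In a basis matrix of the direction space of $A$, choose a $j\times j$ minor of largest absolute value. By Cramer's rule, $A$ is a graph over the corresponding $j$ coordinates, with all slopes in $[-1,1]$. Once these coordinates of $v$ are fixed, each remaining coordinate is confined to an interval of length $2(j+1)t$. □

**Proof of Theorem 2.2.** Fix a dyadic number $\delta\le1$. In this proof, $L$ denotes quantities of the form $n^{O(1)}\Lambda$.

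A type of a $\delta$-singular point consists of the face $F$, the set $J$, an index $i_0\in J$ with $|\lambda_{i_0}|=1$, and the sign of $\lambda_{i_0}$. There are at most $n^{O(n)}(m+1)^{n+1}$ types. Fix one, and put $k=\dim F$ and $j=|J|-1$.

The perturbation (6) leaves the sets $Y_t(x)$ unchanged and translates the sets $P_t(x)$ by $-v_0$. Consider the pairs consisting of a dyadic cube $Q$ of side $\delta$ and a piece of $\Gamma$ which contains a point $(x_*,q_*)$ with $x_*\in Q^*$. Fix one such point for each pair. These pairs are not random, and by Lemma 3.5 there are at most $n^{O(n)}\delta^{-k}$ of them.

Suppose that $Q^*$ contains a $\delta$-singular point $x$ of the given type. Take $p_0$ from (S2), or take any $p_0\in P_{a\delta^2}(x)$ if $0\notin J$. Then $(x,\pi_F(p_0+v_0))$ belongs to a piece of $\Gamma$. For the resulting pair, put

$$q_0=q_*-\pi_Fv_0,\qquad q_i=\pi_F\big(Dh_i^0(x_*)-v_i\big),\quad i\ge1 .$$

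The following three events occur:

(E1) the distance of $q_{i_0}$ from the span of the $q_i$, $i\in J\setminus\{i_0\}$, is at most $L\delta$;

(E2) $|g_i(x_*)|\le L\delta$ for all $i\in J\setminus\{i_0\}$;

(E3) $Q^*$ contains a $\delta$-singular point of the given type.

Indeed, (E1) follows from (S3) and (15). Event (E2) follows from (S1), because each $g_i$ is $L$-Lipschitz. We estimate the probability of their intersection for a fixed pair by conditioning in three steps.

*Step 1.* Fix all random coefficients except $c_{i_0}$, and write $g_{i_0}=u-c_{i_0}$. This determines whether (E1) and (E2) hold. Suppose that (E3) holds for two values $c$ and $c'$ of $c_{i_0}$, with singular points $x$ and $x'$.

Let $\lambda$ be the multiplier at $x$. We combine (14), multiplied by $\lambda_0\ge0$ if $0\in J$, with Taylor's inequality for the functions $\lambda_ih_i$. Since $x'-x\in T_F$ and $|x'-x|\le3\sqrt n\,\delta$, condition (S3) gives

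$$\lambda_{i_0}\big(u(x')-u(x)\big)+\sum_{i\in J\setminus\{i_0\}}\lambda_i\big(g_i(x')-g_i(x)\big)\le L\delta^2 .$$

By (S1) at both points, the sum over $J\setminus\{i_0\}$ has absolute value at most $L\delta^2$. The multiplier at $x'$ has the same component $\lambda_{i_0}=\pm1$. Exchanging $x$ and $x'$, we obtain $|u(x')-u(x)|\le L\delta^2$. Now (S1) for the index $i_0$ gives $|c'-c|\le L\delta^2$.

Thus the conditional probability of (E3) is at most $n^{O(1)}\kappa\delta^2$.

*Step 2.* Fix all the vectors $v_i$. This determines whether (E1) holds. Event (E2) confines each of $j$ independent constants $c_i$ to an interval of length $L\delta$. Its conditional probability is at most $n^{O(n)}\min\{1,\kappa\delta\}^j$.

*Step 3.* If $j<k$, fix the $v_i$ with $i\ne i_0$, and apply Lemma 3.6 to $\pi_Fv_{i_0}$. The probability of (E1) is at most $n^{O(n)}\min\{1,\kappa\delta\}^{k-j}$. If $j\ge k$, we use the bound $1$.

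In both cases, the three events occur together with probability at most

$$n^{O(n)}\kappa\delta^2\min\{1,\kappa\delta\}^k .$$

We sum over pairs and types, using $k\le n$ and $\min\{1/\delta,\kappa\}\ge1$. The expected number of critical cubes of side $\delta$ is then at most

$$n^{O(n)}(m+1)^{n+1}\,\kappa\delta^2\min\{1/\delta,\kappa\}^n. \tag{16}$$

Since $n\ge3$, summation over dyadic $\delta$ gives two geometric series,

$$\sum_{\delta\ge1/\kappa}\kappa\delta^{2-n}+\sum_{\delta<1/\kappa}\kappa^{n+1}\delta^2\le4\kappa^{n-1}.$$

This proves the bound on $\mathbb E\,N$. In particular, $N$ is almost surely finite, so the procedure stops and the pair is regular. The bound on $\mathbb E\,|\mathcal K|$ follows from (5). The sum of the Betti numbers of a complex does not exceed its number of simplices. □

**Proof of Theorem 2.3.** Put

$$\omega=\lfloor\kappa/(20n)\rfloor\ge n^2,\qquad A=\frac{n\sigma}{4\omega},\qquad G^0(x)=A\sum_{i=1}^n\cos(2\pi\omega x_i).$$

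The Hessian of $G^0$ has norm at most $\pi^2n\sigma\omega\le\Lambda$, and its gradient has norm at most $\pi n^{3/2}\sigma/2\le\Lambda$. Let $c_0$ and the coordinates of $v_0$ be uniform on $[-\sigma/2,\sigma/2]$.

Let $z$ be one of the $(\omega-1)^n$ points of $\omega^{-1}\mathbb Z^n$ in the interior of $X$. Consider the cube with center $z$ and side $1/\omega$. We have $G^0(z)=nA$. On the boundary of the cube, $G^0\le(n-2)A$ and $|v_0\cdot(x-z)|\le A$. Hence, if

$$(n-1)A<c_0+v_0\cdot z<nA, \tag{17}$$

then $G$ is positive at $z$ and negative on the boundary. In that case, the interior of the cube contains a component of the feasible set.

With probability $(2n)^{-n}$, all coordinates of $v_0$ have absolute value at most $\sigma/(4n)$, and then $|v_0\cdot z|\le\sigma/4$. Since $nA\le\sigma/4$, the conditional probability of (17) is $A/\sigma$. The cubes have disjoint interiors, so the expected number of components is at least

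$$(\omega-1)^n(2n)^{-n}\frac{n}{4\omega}\ge n^{-O(n)}\kappa^{n-1}. \qquad\square$$

**Proof of Theorem 2.4.** We use the following case of Ref. 16, Theorem 1.1. Consider a sentence with two quantifier blocks of sizes $k_1,k_2\ge1$, involving $q$ real polynomials of degree at most $D\ge2$. It can be decided with $(qD)^{O(k_1k_2)}$ arithmetic operations, comparisons, and evaluations of its Boolean structure.

To test whether a cube is critical, run through the at most $3^n(m+1)^{n+1}$ choices of $F$ and $J$. By Carathéodory's theorem, $p_0$ is a convex combination of gradients at $n+1$ indices $y^0,\dots,y^n\in Y$. The conditions involving $\phi$ say that some $y^*\in Y$ satisfies $G(x,y^*)\le a\delta^2$, and that, for all $y\in Y$,

$$G(x,y)\ge-a\delta^2,\qquad G(x,y^l)\le G(x,y)+a\delta^2,\quad l=0,\dots,n .$$

So Definition 2.1 becomes a sentence with $O(n(r+1))$ existential variables and $r$ universal variables. It involves $O(n(s+1))$ polynomials of degree $O(d)$.

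The feasibility of a cell is a sentence with $n$ existential variables, $r$ universal variables, and $O(m+n+s)$ polynomials. Hence each test of either kind costs at most

$$\big((m+1)(s+1)nd\big)^{O(n(r+1)^2)}$$

operations. There are at most $1+2^nN$ tests of the first kind and at most $|\mathcal K|$ of the second.

Generate the cubes level by level, keeping pointers to adjacent cubes. By Lemma 3.1(i), each leaf has $2^{O(n)}$ neighbors. The cells and flags of $\mathcal P$ in a simplex can be enumerated through the encoding in the proof of Theorem 2.1. Thus the remaining work per leaf is within the cost of one test as bounded above. The total cost is linear in $1+N$, and (8) follows from Theorem 2.2.

By Markov's inequality, the running time, and hence the size of the output, is at most $T/\varepsilon$ with probability at least $1-\varepsilon$. The homology groups are read off from the Smith normal forms of the boundary matrices, which can be computed in polynomial time (Ref. 17). □
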